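# A SHORT PROOF OF THE ln n BOUNDS FOR PROBABILISTIC INDUCTIVE INFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numbering τ of total functions N→N is given. A probabilistic strategy reads the values of one of these functions and must converge to a τ-index of it. Podnieks proved that, with probability tending to 1, ln n + o(ln n) mind changes suffice for τ_n, and that the strategy can be computable if τ is. He also built a computable numbering for which every computable strategy that succeeds with probability 1 makes ln n − o(ln n) mind changes, with probability tending to 1, along an infinite sequence of indices n. We give short, self-contained proofs of both results, and of the lower bound for an arbitrary countable set of strategies (where the numbering need not be computable). The upper bound counts records in a random list. The lower bound rests on one averaging inequality. In both bounds, the factor ln ln n in the original error term is replaced by any function tending to infinity.

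## 1. Definitions and Results

Let N = {0, 1, 2, …}. A **numbering** is a sequence τ = (τ_0, τ_1, …) of total functions N→N, and U denotes the set of these functions. If τ_n = f, then n is a **τ-index** of f. The numbering is **computable** if τ_n(x) is a computable function of n and x.

A **probabilistic strategy** M assigns to each finite sequence of numbers a random variable with values in N ∪ {undefined}. All these variables are on one probability space, whose points we call **runs**. On a function f, the strategy produces the **hypotheses** h_m = M(f(0), …, f(m)). It is **computable** if h_0, h_1, … are printed in turn by a Turing machine that reads f and tosses a fair coin. In that case the runs are the infinite sequences of tosses, and a hypothesis that is never printed is undefined.

A run **identifies** f if its hypotheses are eventually all equal to one τ-index of f. The number of **mind changes** is the random variable

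$$\mathrm{mc}(M,f)=\mathrm{card}\{m : h_m\ne h_{m+1}\}.$$

**THEOREM 1.** For every numbering τ there is a probabilistic strategy M such that:

a) every run of M identifies every f in U;

b) for every function u(n) → ∞,

$$P\{\mathrm{mc}(M,\tau_n)\le \ln n+u(n)\sqrt{\ln n}\}\to 1\qquad(n\to\infty).$$

If τ is computable, M can be taken computable.

**THEOREM 2.** For every countable set 𝓕 of probabilistic strategies there is a numbering τ of 0–1-valued functions with the following property. If M ∈ 𝓕 identifies each f in U with probability 1, then there are indices n_1 < n_2 < … such that, for every function u(n) → ∞,

$$P\{\mathrm{mc}(M,\tau_{n_k})\ge \ln n_k-u(n_k)\sqrt{\ln n_k}\}\to 1\qquad(k\to\infty).$$

If 𝓕 is the set of all computable probabilistic strategies, τ can be taken computable.

With u(n) = C ln ln n these are the theorems of Podnieks. They were announced in [Po 75], proved in [Po 77], and restated in [FBP 91]. The only earlier proof I know is that of [Po 77], available in English as [Po].

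For the upper bound, Podnieks analyses a strategy of Barzdins and Freivalds [BF 72]. It replaces a refuted hypothesis by a sample from a prior distribution conditioned on the data. He proves by a summation identity that the mind changes are independent, and then approximates the conditional distributions to obtain a computable strategy. We instead draw one random list from the prior and apply Gold's identification by enumeration [Go 67] to it. This is a rejection-sampling form of the same strategy; such reuse of one random list is familiar from correlated sampling [KT 02]. Mind changes then occur only at records, whose law is classical [Re 62], and no approximation is needed.

For the lower bound, we keep Podnieks's plan of excluding indices one at a time from finite blocks, and his comparison with a sum of independent 0–1 variables. His exclusion rule follows the joint distribution of the hypotheses at selected moments, and a long induction ("tail reduction") shows that the rule can be evaluated. The main simplification here is to look only at the *set* of hypotheses output so far. This set grows with time, so one monotone quantity and one fixed threshold decide both what to exclude and when. The rule is an instance of the method of conditional expectations [ES 73], [Ra 88]. Similar harmonic lower bounds, in expectation, are well known for paging [FKL 91].

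We now define the strategy of Theorem 1.

**The random numbers.** Toss the coin forever, and cut the outcomes into consecutive words of the form 0^{j−1}1w, where j ≥ 1 and w consists of j² bits. Such a word **names** the number with binary notation w (leading zeros allowed). With probability 1 this gives an infinite sequence ν_1, ν_2, … of independent, identically distributed numbers.

Put p_n = P{ν_1 = n}. Then $p_n\ge 2^{-j-j^2}$ whenever $n<2^{j^2}$. For n ≥ 1, the least such j satisfies (j−1)² ≤ log₂ n. Since j + j² = (j−1)² + 3(j−1) + 2, we get

$$\ln(1/p_n)\le \ln n+O(\sqrt{\ln n}).\tag{1}$$

**The list.** Append each named number to a list as soon as its word is complete. With probability 1 the list contains every number. To make this true in every run, we add deadlines.

The probability that n is named within t tosses is a rational number, computable from n and t, and it tends to 1 as t → ∞. So we can compute t_0 < t_1 < … such that n is named within t_n tosses with probability at least 1 − 2^{−n}. If n has not been named by toss t_n, append it at that moment as an **extra** entry. The total number L of extra entries satisfies E L ≤ Σ 2^{−n} = 2.

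**The strategy.** The hypothesis h_m is the first entry i of the list such that τ_i(x) = f(x) for all x ≤ m. It is undefined if there is no such entry.

This strategy M is computable if τ is. If f ∈ U, then in every run the list contains a τ-index of f. The finitely many entries before the first such index are all eventually refuted, so the run identifies f. This proves part a) of Theorem 1.

## 2. Proofs

Let Z_2, Z_3, … be independent 0–1 variables with P{Z_i = 1} = 1/i. Put

$$Y_1=0,\qquad Y_r=Z_2+\dots+Z_r,\qquad \mu_r=E\,Y_r=\tfrac12+\dots+\tfrac1r .$$

**LEMMA 1.** For r ≥ 2 we have ln r − 1 ≤ μ_r ≤ ln r and Var Y_r < μ_r.

PROOF. Compare μ_r with the integral of 1/x, and note that Var Z_i = (1/i)(1 − 1/i) < 1/i. ∎

A position in a sequence of elements of N ∪ {∞} is a **record** if its term is strictly greater than all earlier terms. The first position is always a record.

**LEMMA 2.** Let R be the number of records among T ≥ 2 independent, identically distributed variables with values in N ∪ {∞}. Then for all v > 0,

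$$P\{R-1\ge \mu_T+v\sqrt{\mu_T}\}\le 1/v^2 .$$

The proof is in Section 3.

PROOF OF THEOREM 1 b). Let f = τ_n with n ≥ 3. Let d(i) be the least x with τ_i(x) ≠ f(x), and put d(i) = ∞ if τ_i = f. Then h_m is the first entry i of the list with d(i) > m. Its position is therefore a record in the sequence of d-values of the list. Every mind change moves to a later position, so mc(M, f) is at most the number of these records minus 1.

Put T = ⌈(ln n)/p_n⌉, and let R be the number of records among d(ν_1), …, d(ν_T). Suppose that n occurs among ν_1, …, ν_T. Since d(n) = ∞, the list has no record after that occurrence. So each record of the list is either an extra entry or one of the R records just counted, and

$$\mathrm{mc}(M,f)\le R-1+L .$$

Let v ≥ 1. We discard three events:

- The number n does not occur among ν_1, …, ν_T. This has probability (1 − p_n)^T ≤ 1/n.
- R − 1 ≥ μ_T + v√μ_T. This has probability at most 1/v², by Lemma 2.
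- L ≥ v. This has probability at most 2/v, by Markov's inequality.

By Lemma 1 and (1), μ_T ≤ ln T ≤ ln n + O(√(ln n)). Hence, outside the three events,

$$\mathrm{mc}(M,f)\le \ln n+O(v\sqrt{\ln n}),$$

with an absolute implied constant. Take v = √u(n). For large n the bound is at most ln n + u(n)√(ln n), and the three probabilities tend to 0. ∎

The lower bound uses the following lemma, which deals with one strategy and one block of indices.

**LEMMA 3.** Let M be a probabilistic strategy, f a total function, and B a set of b ≥ 2 natural numbers. There is a procedure with steps t = 1, 2, …, each crossing out at most one element of B, such that the set A of elements never crossed out has these properties:

a) A is nonempty;

b) if, with probability 1, some hypothesis of M on f belongs to A, then for all v > 0,

$$P\{\mathrm{mc}(M,f)\le \mu_b-v\sqrt{\mu_b}\}\le 1/v^2 .$$

If M and f are computable, the procedure is effective, uniformly in B and in programs for M and f.

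The proof is in Section 4.

PROOF OF THEOREM 2. We may assume that 𝓕 is nonempty. Let M_1, M_2, … list its members, each infinitely often. In the computable case, list effectively all coin-tossing Turing machines, each infinitely often. (The procedure of Section 4 runs, and satisfies a), for any such machine, whether or not it defines a strategy.)

For j ≥ 1, let B_j = {n : 2^j ≤ n < 2^{j+1}}. Let f_j take the value 1 at j and 0 elsewhere. Apply Lemma 3 to M_j, f_j, B_j, and call the resulting set A_j. Put τ_0 = τ_1 = 0, and for n ∈ B_j put

$$\tau_n(x)=\begin{cases}1&\text{if } x=j,\\ 1&\text{if } x>j \text{ and } n \text{ is crossed out at step } x-j,\\ 0&\text{otherwise.}\end{cases}$$

The value τ_n(x) is determined by at most x steps of the procedure, so τ is computable in the computable case. The first 1 of τ_n determines the block of n, and a second 1 appears exactly when n is crossed out. Thus the τ-indices of f_j are exactly the elements of A_j. In particular, f_j ∈ U.

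Now let M ∈ 𝓕 identify each function of U with probability 1. Let j_1 < j_2 < … be the numbers j with M_j = M, and choose $n_k\in A_{j_k}$. Then n_1 < n_2 < ….

Fix k, and write j = j_k, n = n_k, b = 2^j. Since M identifies f_j = τ_n with probability 1, part b) of Lemma 3 applies. Since b ≤ n < 2b, Lemma 1 gives ln n − 2 ≤ μ_b ≤ ln n. Take v = u(n)/2. For large k,

$$\mu_b-v\sqrt{\mu_b}\ \ge\ \ln n-2-\tfrac12u(n)\sqrt{\ln n}\ \ge\ \ln n-u(n)\sqrt{\ln n}.$$

So mc(M, τ_n) < ln n − u(n)√(ln n) has probability at most 4/u(n)², which tends to 0. ∎

## 3. Proof of Lemma 2

This is the classical argument for records [Re 62]. Call the variables D_1, …, D_T. Attach to them independent variables ξ_1, …, ξ_T, uniform on [0, 1], and compare the pairs (D_s, ξ_s) lexicographically. The pairs are independent, identically distributed and almost surely distinct, so their T! possible orders are equally likely.

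Let ρ_s ∈ {1, …, s} be the rank of the s-th pair among the first s pairs, with rank s for the largest. The tuples (ρ_1, …, ρ_T) correspond bijectively to the T! orders. Hence the ρ_s are independent and uniform on their ranges.

A record at position s forces ρ_s = s. Therefore R − 1 is at most the number of s in {2, …, T} with ρ_s = s, and this number has the distribution of Y_T. Chebyshev's inequality and Lemma 1 finish the proof. ∎

## 4. Proof of Lemma 3

Let V be the random set of elements of B that M ever outputs on f, and let V_t be the part output by time t. For a Turing machine, this means the elements of B printed as hypotheses during its first t steps. For a general strategy, take V_t = B ∩ {h_0, …, h_t}. In every run, V_t increases with t and eventually equals V.

Write μ = μ_b and

$$g(y)=\bigl(\max\{\mu-y,\,0\}\bigr)^2\qquad(y\in N).$$

This function is bounded and nonincreasing. Take the variables Z_i independent of M, and for nonempty S ⊆ B define

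$$\Phi(S)=E\,g\bigl(|V\setminus S|+Y_{|S|}\bigr).$$

Here S stands for the indices not yet crossed out. The term |V∖S| counts the crossed-out hypotheses of M, and $Y_{|S|}$ represents those still to come.

Define Φ_t(S) in the same way, with V_t in place of V. Then Φ_t(S) is nonincreasing in t and tends to Φ(S). For a Turing machine and a computable f, the set V_t depends on at most t tosses, so Φ_t(S) is a rational number that can be computed exactly. The number μ is also rational.

**The procedure.** Start with S = B. At step t, if |S| ≥ 2 and some a ∈ S satisfies Φ_t(S∖{a}) < μ, cross out the least such a and remove it from S. Otherwise do nothing.

In the computable case this is effective. The set S never becomes empty, and it reaches its final value A after finitely many steps. This proves a).

Initially Φ(B) = E g(Y_b) ≤ Var Y_b < μ, by Lemma 1. Since Φ ≤ Φ_t, each crossing out preserves the inequality Φ(S) < μ. Hence

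$$\Phi(A)<\mu.\tag{2}$$

**Only one index survives.** Assume, as in b), that V meets A with probability 1. Suppose that r = |A| ≥ 2.

Fix a value of V that meets A, and put w = |V∖A| and c = |V ∩ A| ≥ 1. Removing an element a from A raises |V∖A| to w + 1 for c choices of a, and leaves it equal to w for the others. The function G(y) = E g(y + Y_{r−1}) is nonincreasing, so

$$
\begin{aligned}
\frac1r\sum_{a\in A}G\bigl(|V\setminus(A\setminus\{a\})|\bigr)
&=\frac cr\,G(w+1)+\Bigl(1-\frac cr\Bigr)G(w)\\
&\le\frac1r\,G(w+1)+\Bigl(1-\frac1r\Bigr)G(w)\;=\;E\,g(w+Y_r).
\end{aligned}
$$

The last equality holds because Y_r = Y_{r−1} + Z_r. Taking the expectation over V and using (2), we obtain

$$\frac1r\sum_{a\in A}\Phi(A\setminus\{a\})\le\Phi(A)<\mu .$$

So some a ∈ A has Φ(A∖{a}) < μ, and then Φ_t(A∖{a}) < μ for all large t. The procedure would cross out a further element, contrary to the definition of A. Hence |A| = 1.

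**Counting mind changes.** Since Y_1 = 0, inequality (2) now reads E g(|V∖A|) < μ. A run with |V| distinct hypotheses in B changes its mind at least |V| − 1 times. As V meets the one-element set A, we have almost surely

$$\mathrm{mc}(M,f)\ge |V|-1=|V\setminus A| .$$

Thus mc(M, f) ≤ μ − v√μ implies, almost surely, that g(|V∖A|) ≥ v²μ. By Markov's inequality this has probability at most 1/v². This proves b). ∎

**Concluding remark.** The procedure and the proof that |A| = 1 work for any bounded nonincreasing g with computable rational values, and any rational threshold greater than E g(Y_b). For 1 ≤ k < b and rational ε > 0, take g to be the indicator of y < k, with the threshold P{Y_b < k} + εP{Y_b ≥ k}. Under the assumption of Lemma 3 b), the same argument gives

$$P\{\mathrm{mc}(M,f)\ge k\}\ge(1-\varepsilon)\,P\{Z_2+\dots+Z_b\ge k\}.$$

This is the finite estimate of Lemma 4 in [Po], whose proof occupies Sections 4–6 there.
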